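\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\nF}[1]{\|#1\|_F}
\newcommand{\SO}[1]{S_\Omega(#1)}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\prox}{\operatorname{prox}}
\allowdisplaybreaks

\begin{document}

\title{Matrix Completion with the Nonconvex $\ell_{1\text{-}2}$-Regularizer: No Spurious Critical Points above the Sharp Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The nuclear norm minus the Frobenius norm is a nonconvex regularizer with a closed-form proximal step. In experiments it completes matrices better than the nuclear norm. However, its exact recovery theory assumes a restricted isometry property that entry sampling lacks, and its algorithms are only known to reach critical points. We resolve both difficulties for random $n\times n$ matrices $O$ of any fixed rank $r\ge2$. The recovery threshold is $(1+\beta^2+\beta\sqrt{1+\beta^2})\,n\log n$ entries, where $\beta=1-\sigma_r(O)/\|O\|_F$. Below it, $O$ is not a critical point. Above it, $O$ is the unique global minimizer and the only critical point of bounded norm, and proximal gradient descent with continuation finds it in polynomial time. The constant can be as small as $1.39$, whereas every convex spectral regularizer needs at least $3.41$.
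\end{abstract}

\section{Introduction}

\IEEEPARstart{M}{atrix} completion asks for a low-rank matrix $O\in\R^{n\times n}$, given its entries on a set $\Omega$. We study the estimator
\begin{equation}\label{eq:pro}
\min_X\ g_\alpha(X)\equiv\|X\|_*-\alpha\nF{X}\ :\ \SO{X-O}=0,
\end{equation}
where $S_\Omega$ sets the entries outside $\Omega$ to zero and $0\le\alpha\le1$. Taking $\alpha=0$ gives nuclear norm minimization \cite{CR}. Taking $\alpha=1$ applies the $\ell_{1\text{-}2}$-regularizer \cite{YLHX} to the singular values \cite{MLH}.

Yao, Kwok and Guo \cite{YKG} computed the proximal step of $g_1$ in closed form; for vectors, see also Lou and Yan \cite{LY}. In their image completion experiments, $g_1$ gave smaller errors than the nuclear norm and factorization methods. Scalable solvers followed in \cite{WYK}. This raises two questions. How many observations does the nonconvex term save? Can an algorithm that stops at a critical point realize the saving?

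The existing $\ell_{1\text{-}2}$ theory answers neither. The recovery guarantees in \cite{YLHX,MLH} assume the restricted isometry property, as does the recent global convergence theorem for vectors of Hu, Wang and Yang \cite{HWY}. Entry sampling lacks this property, since it annihilates some rank-one matrices. For general measurements, $\ell_{1\text{-}2}$ minimization is NP-hard \cite{OY}.

Other completion methods are better understood. For a $\mu$-incoherent matrix of rank $r$, $O(\mu rn\log n)$ entries are now known to suffice for the nuclear norm \cite{H1,Yan}, improving on \cite{DC}, and for a specially designed nonconvex iteration \cite{H2}; see also \cite{CLY}. For random singular vectors and fixed $r$, one has $\mu\asymp\log n$, so these bounds are of order $n\log^2n$. Ge, Lee and Ma \cite{GLM} exclude spurious local minima of a factorized objective, using the true rank and an added incoherence penalty. Loh and Wainwright \cite{LW} control all critical points of nonconvex regularized estimators under restricted strong convexity. None of these results locates a threshold, so they cannot show that one regularizer needs fewer entries than another.

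In this paper, we answer both questions in the random orthogonal model of \cite{CR}. Let $O$ have fixed rank $r\ge2$ and smallest nonzero singular value $\sigma_r$. Suppose that about $cn\log n$ random entries are observed, and put
\begin{equation}\label{eq:cstar}
\beta=1-\frac{\alpha\sigma_r}{\nF{O}},\qquad
c_*=1+\beta^2+\beta\sqrt{1+\beta^2}.
\end{equation}
For $c<c_*$, the target is not even a critical point of \eqref{eq:pro}. For $c>c_*$, it is the only one (among matrices of bounded norm, if $\alpha=1$). Thus local optimality, global optimality and the absence of spurious critical points all begin at the same sample size. Neither the rank nor an incoherence penalty is supplied to the estimator. Table~\ref{tab} compares $c_*$ with the limit $2+\sqrt2$ of convex spectral regularization. For $c<1$ some row is unobserved, and no method succeeds.

\begin{table}[ht]
\centering
\caption{The constant $c_*$ for $\alpha=1$ and equal singular values.}
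\label{tab}
\begin{tabular}{c|cccc|c}
\hline
rank & 2 & 3 & 5 & 10 & convex, any rank\\ \hline
$c_*$ & 1.391 & 1.637 & 1.937 & 2.296 & 3.414\\ \hline
\end{tabular}
\end{table}

A dual certificate at $O$ does not exclude other critical points of a nonconvex problem. We work instead with the multiplier of an arbitrary critical point. The optimality condition forces that point to be incoherent, and then confines its error to small clusters of rows and columns. The clusters that occur for $c>c_*$ turn out to be too weak to sustain any error.

Section~\ref{sec:rev} recalls the algorithms and fixes the model. Section~\ref{sec:main} proves the main theorem. Section~\ref{sec:ext} derives the convex lower bound and the convergence guarantees, and Section~\ref{sec:con} concludes.

\vspace{4pt}\noindent\textbf{Notation:}
We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. A family of vectors $b=(b_v)$ is identified with the matrix having these rows. The relation $a\lesssim b$ means $a\le Cb$, where $C$ depends only on the fixed parameters of Theorem~\ref{thm}. Limits are taken as $n\to\infty$, uniformly over the matrices under discussion, and ``whp'' means with probability tending to one.

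\section{Review}\label{sec:rev}

\subsection{Critical Points}

For $X\neq0$, let $\partial g_\alpha(X)=\partial\|X\|_*-\alpha X/\nF X$. If $X=\bar U\diag(s)\bar V^\top$ is a compact SVD, every $Y\in\partial g_\alpha(X)$ satisfies
\begin{equation}\label{eq:sub}
\|Y\|\le1,\quad Y\bar V=\bar U\diag(\kappa),\quad Y^\top\bar U=\bar V\diag(\kappa),
\end{equation}
where $\kappa_l=1-\alpha s_l/\nF X$. A feasible $X$ is a \emph{critical point} of \eqref{eq:pro} if some $Y\in\partial g_\alpha(X)$ is supported on $\Omega$. Every local minimizer is critical.

\subsection{Algorithms}

The difference of convex algorithm (DCA) \cite{YLHX,MLH} starts from a nuclear norm minimizer $X_1$. With $Z_t=X_t/\nF{X_t}$, it sets
\begin{equation}\label{eq:dca}
X_{t+1}\in\arg\min_{\SO{X-O}=0}\|X\|_*-\alpha\langle Z_t,X\rangle .
\end{equation}
The proximal gradient (PG) algorithm works with
$F_\lambda(X)=\frac12\nF{\SO{X-O}}^2+\lambda g_\alpha(X)$. Its update is
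\begin{equation}\label{eq:pg}
X^+\in\prox_{\frac\lambda2g_\alpha}\big(X-\tfrac12\SO{X-O}\big).
\end{equation}
When $\|Z\|>\lambda$, one has $\prox_{\lambda g_\alpha}(Z)=(1+\alpha\lambda/\nF W)W$, where $W$ results from soft-thresholding the singular values of $Z$ at $\lambda$ \cite{YKG,LY}. Since the loss has a $1$-Lipschitz gradient,
\begin{equation}\label{eq:desc}
F_\lambda(X^+)\le F_\lambda(X)-\tfrac12\nF{X^+-X}^2 .
\end{equation}

\subsection{Random Orthogonal Model}

Fix $r\ge2$ and $\Sigma=\diag(\sigma_1,\dots,\sigma_r)$ with $\sigma_1\ge\dots\ge\sigma_r>0$, normalized by $\sum_l\sigma_l^2=1$. Let $O=U\Sigma V^\top$, where $U,V$ are independent and uniformly distributed among $n\times r$ matrices with orthonormal columns. Each position belongs to $\Omega$ independently with probability
\[
p=d/n,\qquad d=c\log n .
\]

We regard $\Omega$ as a bipartite graph whose $2n$ vertices are the rows and the columns. Write $v\sim w$ for adjacency, $A$ for the adjacency matrix, $\bar A=\E A$ and $\tilde A=A-\bar A$. An $n\times n$ matrix $Y$ also acts on the $2n$ vertices, with $Y_{vw}=Y_{wv}$ and with $Y_{vw}=0$ when $v,w$ are on the same side. This preserves its operator norm.

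Let $h_v\in\R^r$ be $p^{-1/2}$ times the row of $U$ or $V$ indexed by $v$, and let $x_v=\Sigma^{1/2}h_v$. Then $O_{vw}/p=x_v\cdot x_w$ for $v,w$ on opposite sides, and $\nF{x}^2\asymp n/d$.

\section{Critical Points of the $\ell_{1\text{-}2}$ Completion Problem}\label{sec:main}

The main result also covers approximate critical points, which is what the algorithms need.

\begin{theorem}\label{thm}
Fix $\Sigma$, $\alpha\in[0,1]$ and $c>0$, and let $c_*$ be as in \eqref{eq:cstar}.
\begin{enumerate}
\item[(i)] If $c<c_*$, then whp $O$ is not a critical point of \eqref{eq:pro}.
\item[(ii)] Let $c>c_*$. Fix any $B<\infty$, or take $B=\infty$ if $\alpha<1$. Then whp $O$ is the unique global minimizer of \eqref{eq:pro}. Moreover, whp, whenever $0<\nF X\le B$ and $Y\in\partial g_\alpha(X)$ satisfy
\begin{equation}\label{eq:approx}
\nF{\SO{X-O}}\le n^{-5},\quad\nF{Y-\SO Y}\le n^{-5},
\end{equation}
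we have
\begin{equation}\label{eq:eb}
\nF{X-O}\le n^2\nF{\SO{X-O}} .
\end{equation}
In particular, no critical point other than $O$ has Frobenius norm at most $B$.
\end{enumerate}
\end{theorem}

The threshold comes from the function
\[
J(t)=1-(1+t^2)^{-1/2}=1-\E e^{-t^2\xi^2/2},\quad\xi\sim N(0,1),
\]
through the identity $c_*=1/J(1/\beta)$.

\subsection{The Sampling Graph}

Put $M=\log d$. Call $v$ \emph{typical} if $|h_v|\le M/\sqrt d$, and let $\cT$ be the set of typical vertices. Define
\[
\gamma_v^2=\lambda_{\min}\Big(\sum_{w\sim v,\ w\in\cT}h_wh_w^\top\Big),\qquad\theta_v=|h_v|/\gamma_v .
\]

\begin{lemma}\label{lem:graph}
The following hold whp, where (c) and (d) assume $c>1$.
\begin{enumerate}
\item[(a)] $\|\tilde A\|\lesssim\sqrt d$ and $|\cT^c|\le nd^{-10}$. Every vertex $v$ has degree $O(d)$ and satisfies $|h_v|^2+\sum_{w\sim v}|h_w|^2\lesssim1$.
\item[(b)] Any two vertices are joined by at most two paths of length at most $3$. For fixed $\varepsilon>0$ there is $k_\varepsilon\ge1$ such that, for any fixed radius, every ball of that radius contains at most $k_\varepsilon$ vertices with $|h_v|>\varepsilon$.
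\item[(c)] There are constants $M_0,\gamma>0$ such that, for all $v$,
\[
\textstyle\sum_{w\sim v,\ |h_w|\le M_0/\sqrt d}\ h_wh_w^\top\succeq\gamma I.
\]
\item[(d)] For fixed $L$ and $\iota>1/c$, every connected set $\cS$ of at most $L$ vertices has $\sum_{v\in\cS}J(\theta_v)\le\iota$.
\end{enumerate}
\end{lemma}

\begin{proof}
Represent each of $U,V$ as $G(G^\top G)^{-1/2}$ with $G$ Gaussian. Then $h_v=T\omega_v/\sqrt d$, where the $\omega_v\sim N(0,I_r)$ are independent, $T$ depends only on the side of $v$, and $T=I+o(1)$ whp. It therefore suffices to treat $\omega_v/\sqrt d$, with the levels $M,M_0,\varepsilon$ halved and $\iota$ slightly decreased.

(a) A graph on $2n$ vertices with independent edges of probability at most $d/n$, where $d\ge c\log n$, has $\|A-\E A\|\le C(c)\sqrt d$ whp \cite[Thm.~5.2]{LR}. The bound on $|\cT^c|$ is Markov's inequality. The other bounds follow from Gaussian tails, the estimate $\E\exp\sum_{w\sim v}(1+|\omega_w|^2/4)\le e^{O(d)}$, and a union bound.

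(b) Three such paths would form a subgraph of bounded size with more edges than vertices. The expected number of these is $d^{O(1)}/n$. Next, $k$ vertices with $|\omega_v|>\varepsilon\sqrt d/2$ in one ball lie on a tree of bounded size. The expected number of such trees is at most $n^{1-kc\varepsilon^2/8+o(1)}$, which tends to zero for $k>8/(c\varepsilon^2)$.

(c) For a unit vector $e$ and a level $R$, let $\Xi_v(e)=\sum_{w\sim v}(e\cdot\omega_w)^2\mathbf 1\{|\omega_w|\le R\}$. Independence gives
\begin{equation}\label{eq:lap}
\E e^{-t^2\Xi_v(e)/2}\le\exp\big(-d[J(t)-\Pr(|\omega|>R)]\big).
\end{equation}
By (a), minimizing $\Xi_v$ over a fixed net of $d^{O(1)}$ unit vectors gives its true minimum to within $1$. Choose $t,R$ so that the bracket in \eqref{eq:lap} exceeds $1/c$. For small $\gamma$, Markov's inequality then bounds $\Pr(\Xi_v(e)\le2\gamma d+1)$ by $n^{-1-c'}$ with $c'>0$. Take a union bound.

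(d) Take $R=M/2$. Round each $J(\theta_v)$ down to a fine fixed grid. It is then enough to exclude trees with $\theta_v\ge t_v$ at all their vertices, for finitely many tuples $(t_v)$ with $\sum_vJ(t_v)>1/c$.

Fix the vertices and edges of such a tree, and omit its vertices from the sums $\Xi_v$. The event in question implies $|\omega_v|^2-t_v^2\Xi_v(e_v)+t_v^2\ge0$ for some net points $e_v$. Fix these points and $0<u<1$. Apply Markov's inequality to the exponential of $u/2$ times the sum of these expressions. The probability is at most
\[
O(1)\,\E\prod_ve^{-ut_v^2\Xi_v(e_v)/2}\le e^{-d\left(\sum_vJ(\sqrt u\,t_v)-o(1)\right)} .
\]
Here the expectation factors over the outside vertices $w$ as in \eqref{eq:lap}, and adjacency to two tree vertices changes each factor by $O(p^2)$. The tree edges are independent of this event, and the expected number of trees is $nd^{O(1)}$. Taking $u$ near $1$ completes the union bound.
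\end{proof}

We use two consequences of (a) repeatedly. For any matrix $Z$ and families $b,b'$,
\begin{equation}\label{eq:op}
\sum_v\Big\|\sum_wZ_{vw}b_wb_w'^\top\Big\|_F^2\le\|Z\|^2\sum_w|b_w|^2|b'_w|^2 ,
\end{equation}
and we mostly take $Z=\tilde A$. Also, if an $n\times n$ matrix has entries $Z_{vw}=b_v\cdot b_w$, then applying $\tilde A$ to the family $b_v\otimes b_v$ gives
\begin{equation}\label{eq:rip}
p\nF Z^2\le\nF{\SO Z}^2+C\sqrt d\sum_v|b_v|^4 .
\end{equation}

\subsection{Failure below the Threshold}

\begin{lemma}\label{lem:fail}
Fix $b\in(0,1]$ with $cJ(1/b)<1$. Whp, for every unit vector $e\in\R^r$, some row $v$ satisfies
\[
b^2(h_v\cdot e)^2>\textstyle\sum_{w\sim v}(h_w\cdot e)^2 .
\]
\end{lemma}

\begin{proof}
Fix $e$ and a small $u>0$. Given the column vectors $\omega_w$, the events
\[
b^2(\omega_v\cdot e)^2\ge ud+\textstyle\sum_{w\sim v}(\omega_w\cdot e)^2
\]
are independent over the rows $v$. A standard Gaussian obeys $\Pr(\xi^2\ge t)\ge c_ue^{-(1+u)t/2}$ for all $t\ge0$. So each event has conditional probability at least
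\[
c_ue^{-O(u)d}\prod_w\Big(1-p+pe^{-(1+u)(\omega_w\cdot e)^2/(2b^2)}\Big).
\]
By the law of large numbers, this is whp $n^{-cJ(1/b)-O(u)-o(1)}$, which is much larger than $1/n$ for small $u$. Hence whp some row satisfies the claimed inequality with margin $u/2$. By Lemma~\ref{lem:graph}(a), both sides are $O(1)$-Lipschitz in $e$. A finite net now gives the claim for all $e$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}(i)]
Suppose that $O$ is critical with multiplier $Y$, and let $e$ be the $r$th coordinate vector. By \eqref{eq:sub}, $\beta h_v\cdot e=\sum_{w\sim v}Y_{vw}h_w\cdot e$ for every row $v$. The rows of $Y$ have norm at most $1$, so Cauchy--Schwarz contradicts Lemma~\ref{lem:fail} with $b=\beta$.
\end{proof}

\subsection{Critical Points Are Incoherent and Close to $O$}

For the rest of this section, $c>c_*$. The argument is deterministic on the events of Lemma~\ref{lem:graph}, used for finitely many values of their parameters. The first lemma compensates for the fact that $g_1$ is not coercive.

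\begin{lemma}\label{lem:bdd}
If $\nF{\SO{X-O}}\le1/n$ and $g_1(X)\lesssim1$, the singular values of $X$ satisfy $s_l\ge\sigma_l-o(1)$ for $l\le r$. Moreover, let $\cX$ be the set of $X$ with
\[
\nF{\SO{X-O}}\le1/n,\quad g_\alpha(X)\le g_\alpha(O)+(1-\sigma_1)/2 .
\]
Then $1-o(1)\le\nF X\le B_0$ on $\cX$, for a constant $B_0$.
\end{lemma}

\begin{proof}
We have $g_1(X)=\sum_ls_l(1-s_l/\nF X)\ge(1-2^{-1/2})\sum_{l\ge2}s_l$. Hence $X_{vw}/p=t_vt_w+b_v\cdot b_w$, with scalars $t_v$ and $\nF b^2\lesssim n/d$.

Let $u=d^{-1/20}$. On each side, delete the $\lceil un\rceil$ vertices with the largest $|b_v|^2+|x_v|^2$. This quantity is $O(1/(ud))$ on the remaining vertices. From those, delete on each side the $\lceil un\rceil$ vertices with the largest $|t_v|$. As $ud\gg\|\tilde A\|$, an edge joins the two sets deleted last, and on that edge $|t_vt_w|\lesssim1/(ud)$. The same bound then holds for all surviving pairs. After rescaling the two factors, we may assume $t_v^2\lesssim1/(ud)$ at every surviving vertex.

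Let primes denote restriction to the surviving block. By \eqref{eq:rip},
\[
\nF{X'-O'}^2\lesssim(n^2p)^{-1}+u^{-2}d^{-1/2}=o(1).
\]
Also $\nF{O-O'}^2\lesssim uM^2+p|\cT^c|=o(1)$. Restriction does not increase singular values, so the first claim follows.

The lower bound on $\cX$ is now immediate, since $g_1\le g_\alpha$. For $\alpha<1$, the upper bound follows from $g_\alpha(X)\ge(1-\alpha)\nF X$. For $\alpha=1$, note that $\|s\|_1-\|s\|_2$ is nondecreasing and $1$-Lipschitz in each $s_l\ge0$. Therefore
\begin{align*}
g_1(X)&\ge s_1+\textstyle\sum_{l\ge2}\sigma_l-\sqrt{s_1^2+1}-o(1)\\
&\ge g_1(O)+1-\sigma_1-1/(2s_1)-o(1).
\end{align*}
This bounds $s_1$ on $\cX$, and hence bounds $\nF X$.
\end{proof}

Now fix $X,Y$ as in Theorem~\ref{thm}(ii), and let $H=X-O$. The failure of exact criticality is measured by
\begin{align*}
\zeta&=n^2\nF{\SO H}+n^{-2}\nF H,\\
\rho_v&=p^{-1}\textstyle\sum_w(A_{vw}+|Y_{vw}|)\,|H_{vw}| .
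\end{align*}
By \eqref{eq:approx} and Cauchy--Schwarz, $\sum_v\rho_v\lesssim\zeta/\sqrt n$. Let $\ell_v$ be the $v$th diagonal entry of $(XX^\top)^{1/2}/p$ if $v$ is a row, and of $(X^\top X)^{1/2}/p$ if $v$ is a column.

\begin{lemma}\label{lem:inc}
We have $\ell_v\lesssim|h_v|+1/n$ for all $v$, and $\nF H\lesssim\varrho\equiv Md^{-1/4}$.
\end{lemma}

\begin{proof}
First, $g_\alpha(X)=\langle Y,X\rangle\le\|O\|_*+n^{-4}+n^{-5}\nF H$. Thus $\nF X\lesssim1$, also in the case $\alpha<1$, $B=\infty$. It follows that $\|X\|_*\lesssim1$ and $\zeta\lesssim n^{-2}$. Lemma~\ref{lem:bdd} gives $s_2\gtrsim1$, so every $\kappa_l$ in \eqref{eq:sub} is bounded below by a positive constant.

By \eqref{eq:sub}, $XY^\top=\bar U\diag(s_l\kappa_l)\bar U^\top$, and similarly for $X^\top Y$. Taking diagonal entries and substituting $X=O+H$,
\[
\ell_v\lesssim p^{-1}\textstyle\sum_wY_{vw}X_{vw}\le|x_v|\,|(Yx)_v|+\rho_v .
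\]
Lemma~\ref{lem:graph}(a) and \eqref{eq:approx} give $|(Yx)_v|\lesssim1$, which proves the first claim. Since $\nF{Yx}^2\lesssim n/d$, we also get $\sum_{\cT}\ell_v^2\lesssim M^2n/d^2$.

Write $H_{vw}/p=b_v\cdot b_w$ with $|b_v|^2=\ell_v+|x_v|^2$. By \eqref{eq:rip}, the typical block of $H$ has squared Frobenius norm $O(M^2/\sqrt d)$. The rest of $H$ has norm $O(p\,|\cT^c|^{1/2}\nF b)=O(d^{-4})$.
\end{proof}

We next choose coordinates. Split the SVD of $X$ into its leading $r$ terms and its tail, and factor both parts in balanced form:
\[
X_{vw}/p=a_v\cdot a_w+f_v\cdot f_w,\qquad m_v=|f_v|^2 .
\]
Balanced factors of rank-$r$ matrices are locally Lipschitz up to a common rotation. Precisely, if $\|O'-O\|\le\sigma_r/2$ and $O'$ has rank $r$, their squared distance is $O(\nF{O'-O}^2/\sigma_r)$ \cite[Lemma~5.14]{Tu}. So we can arrange $\nF{a-x}\lesssim\varrho\sqrt{n/d}$.

Now right-multiply the column part of $a$ by
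\[
T=\big(\textstyle\sum_wx_wa_w^\top\big)^{-1}\sum_wx_wx_w^\top=I+O(\varrho),
\]
with sums over typical columns, and the row part by $T^{-\top}$. This does not change $X$. With $\Delta=a-x$, we obtain
\begin{gather}
\sum_{\text{typical columns }w}x_w\Delta_w^\top=0,\qquad\sum_{w\text{ on one side}}a_wf_w^\top=0,\label{eq:gauge}\\
\nF\Delta\lesssim\varrho\sqrt{n/d},\quad m_v+|a_v|^2+|\Delta_v|^2\lesssim|h_v|+\tfrac1n.\label{eq:size}
\end{gather}
In these coordinates \eqref{eq:sub} reads
\begin{equation}\label{eq:eig}
(Ya)_v=K_va_v,\qquad(Yf)_v=K'f_v .
\end{equation}
Here $K_v$ depends only on the side of $v$, and $K_v=I-\alpha\Sigma+o(1)$ and $K'=I+o(1)$ in operator norm. In particular, both are positive definite. For $v,w$ on opposite sides,
\begin{equation}\label{eq:edge}
f_v\cdot f_w+\Delta_v\cdot x_w+a_v\cdot\Delta_w=H_{vw}/p .
\end{equation}
Exchange $v$ and $w$ in \eqref{eq:edge}, multiply by $Y_{vw}$, and sum over $w$. Using \eqref{eq:eig} and dropping $\Delta_v\cdot K_v\Delta_v\ge0$, we get
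\begin{equation}\label{eq:vert}
(1-o(1))\,m_v\le-\Delta_v\cdot K_vx_v-x_v\cdot(Y\Delta)_v+\rho_v .
\end{equation}
Define
\[
N=\zeta+\sum_vm_v,\qquad D(\cS)=\sum_{v\in\cS}|\Delta_v|,
\]
and let $D$ be the latter sum over all vertices. Summing \eqref{eq:vert} gives $pN\lesssim\varrho$. Our aim is to prove $N\le2\zeta$.

\subsection{The Tail Controls the Error}

\begin{lemma}\label{lem:tail}
We have
\begin{enumerate}
\item[(a)] $\sum_{v\in\cT}|\Delta_v|^2=o(N)$;
\item[(b)] $D\lesssim M^2d^{1/4}N$;
\item[(c)] $D(\cS)\lesssim N$ whenever $|\cS|\le n/d^4$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $W(v)$ be a set of neighbors of $v$ for which $\sum_{W(v)}x_wx_w^\top$ is bounded below by a positive constant. Multiplying \eqref{eq:edge} by $x_w$ and summing over $W(v)$ gives
\begin{equation}\label{eq:ls}
|\Delta_v|\lesssim|f_v|\nF{\Phi_v}+|a_v|\nF{\Psi_v}+\rho_v,
\end{equation}
where $\Phi_v=\sum_{W(v)}x_wf_w^\top$ and $\Psi_v=\sum_{W(v)}x_w\Delta_w^\top$. We use two choices of $W(v)$.

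\emph{Small sets.} Let $|\cS|\le n/t$ with $t\in\{d^{4/5},d\}$. The rows of $A$ indexed by $\cS$ form a matrix of norm at most $\Lambda=Cd/\sqrt t$. Consider the bipartite graph defined by this matrix, between a copy of $\cS$ and a copy of all vertices. Its spectral radius is at most $\Lambda$, so each of its subgraphs has a vertex of degree at most $\Lambda$. Remove such vertices one at a time, charging each edge to the endpoint removed first.

For $v\in\cS$, let $W(v)$ consist of the neighbors $w$ with $|h_w|\le M_0/\sqrt d$ whose edge is charged to $w$. The charging costs $v$ at most $\Lambda=o(d)$ neighbors, so \eqref{eq:ls} applies by Lemma~\ref{lem:graph}(c). The incidence matrix of the sets $W(v)$ has norm at most $\Lambda$, so \eqref{eq:op} gives $\sum_\cS\nF{\Phi_v}^2\lesssim\Lambda^2N/d$. Each $w$ lies in at most $\Lambda$ of these sets, and $\sum_{v\sim w}|a_v|^4\lesssim1$ by \eqref{eq:size}. H\"older's inequality yields $\sum_{v:\,w\in W(v)}|a_v|\lesssim\Lambda^{3/4}$. Summing \eqref{eq:ls} over $\cS$,
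\begin{equation}\label{eq:sparse}
D(\cS)\lesssim\sqrt{d/t}\,N+d^{1/4}t^{-3/8}D(\cS'),
\end{equation}
where $\cS'$ is the set of neighbors of $\cS$.

\emph{All vertices.} Now let $W(v)$ be the set of typical neighbors of $v$. Split $\Phi=\tilde\Phi+\bar\Phi$ and $\Psi=\tilde\Psi+\bar\Psi$ according to $A=\tilde A+\bar A$. Put $Q=\sum_\cT|\Delta_v|^2$, and let $Q_1,D_1$ be the parts of $Q,D$ that come from rows. By \eqref{eq:op},
\[
\textstyle\sum_v\nF{\tilde\Phi_v}^2\lesssim M^2N,\qquad\sum_v\nF{\tilde\Psi_v}^2\lesssim M^2Q .
\]
By \eqref{eq:gauge}, $\bar\Phi_v=p\sum_w(x_w\mathbf 1\{w\in\cT\}-a_w)f_w^\top$, summed over the side opposite to $v$. Hence $\nF{\bar\Phi_v}\lesssim\varrho\sqrt{pN}$. Also by \eqref{eq:gauge}, $\bar\Psi_v=0$ for rows. For columns,
\[
\nF{\bar\Psi_v}\lesssim\min\{\sqrt{pQ_1},\ pMD_1/\sqrt d\}.
\]

(a) On $\cT$ we have $m_v+|a_v|^2\lesssim M/\sqrt d$. Squaring \eqref{eq:ls} and summing over typical rows,
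\[
Q_1\lesssim M^3d^{-1/2}(N+Q)+\varrho^2pN^2+o(N)=o(N+Q).
\]
For columns the only additional term is $\nF a^2\,pQ_1\lesssim Q_1$. Thus $Q=o(N+Q)$, which proves (a).

(b) Take $t=d^{4/5}$ and define
\[
\cS_1=\{v:|\Delta_v|>tD/n\},\quad\cS_2=\{v:\nF{\Psi_v}>1/M\}.
\]
Clearly $|\cS_1|\le n/t$. Since $\nF{\bar\Psi_v}\lesssim\varrho=o(1/M)$, we also have $|\cS_2|\lesssim M^4Q=o(n/t)$. By \eqref{eq:sparse},
\[
D(\cS_1)+D(\cS_2)\lesssim d^{1/10}N+d^{-1/20}D .
\]
Outside $\cS_2$ we may replace $a_v$ by $x_v$ in \eqref{eq:ls}, because $|\Delta_v|\nF{\Psi_v}$ is absorbed by the left side. Next,
\[
\textstyle\sum_v|f_v|\nF{\Phi_v}\lesssim(M+\varrho\sqrt d)N\lesssim Md^{1/4}N .
\]
In $\tilde\Psi_v$, treat the terms $w\notin\cS_1$ by \eqref{eq:op} and Cauchy--Schwarz. For $w\in\cS_1$, use $\sum_v|\tilde A_{vw}||x_v|\lesssim\sqrt d$. This gives
\[
\textstyle\sum_v|x_v|\nF{\tilde\Psi_v}\lesssim M\sqrt{t/d}\,D+MD(\cS_1).
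\]
Altogether, $D_1\lesssim Md^{1/4}N+Md^{-1/20}D$. The columns obey the same bound with the additional term $\sum_v|x_v|\nF{\bar\Psi_v}\lesssim MD_1$. Since $M^2d^{-1/20}\to0$, (b) follows.

(c) Apply \eqref{eq:sparse} with $t=d$ to $\cS$, to its neighbors, and to their neighbors. This gives $D(\cS)\lesssim N+d^{-3/8}D$, and (b) finishes the proof.
\end{proof}

\subsection{Reduction to Small Clusters}

By \eqref{eq:eig}, the columns of $f$ are nearly top eigenvectors of $Y$. We show that they are localized on small clusters and on one star around each cluster vertex. A similar localization occurs for extreme eigenvectors of sparse random graphs \cite{ADK}. Here, however, $Y$ is an arbitrary multiplier. Put $\delta_v=|\Sigma^{1/2}\Delta_v|$.

\begin{lemma}\label{lem:core}
Fix $\eta\in(0,1)$. There is a vertex set $\cC$ whose connected components have size bounded in terms of $\eta$, and there are numbers $y_v\in\R$ and $E_v\ge0$, such that for $v\in\cC$,
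\begin{gather}
y_v^2+\textstyle\sum_{w\in\cC}Y_{vw}^2\le1,\qquad\gamma_v\delta_v\le|y_v|m_v+E_v,\label{eq:c1}\\
m_v\le|h_v|(\beta\delta_v+\nu_v)+E_v,\label{eq:c2}
\end{gather}
where $\nu_v=|\sum_{w\in\cC,\,w\sim v}Y_{vw}\Sigma^{1/2}\Delta_w|$. Moreover,
\begin{equation}\label{eq:c3}
\sum_{v\in\cC}E_v\lesssim\sqrt\eta\,N,\qquad\sum_vm_v\lesssim\sum_{v\in\cC}m_v+\eta N,
\end{equation}
with implied constants independent of $\eta$.
\end{lemma}

\begin{proof}
In the sums below, the terms $H_{vw}/p$ and the entries of $Y$ outside $\Omega$ contribute $o(N)$ in total. This follows from $\sum_v\rho_v\lesssim N/\sqrt n$, \eqref{eq:approx} and Lemma~\ref{lem:tail}(b), and we omit these terms. Let $\cA$ be the set of vertices within distance $2$ of $\cT^c$. By Lemma~\ref{lem:tail}(c), $D(\cA)\lesssim N$.

\emph{Step 1: choice of scale.} Let $\varepsilon_0=\eta^4$. For $0\le j<\lceil\eta^{-2}\rceil$, define
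\[
L_j=\lceil k_{\varepsilon_j}+k_{\varepsilon_j}^3/\eta^2\rceil,\qquad\varepsilon_{j+1}=\min\{\varepsilon_j/2,\ \eta/L_j\}.
\]
Let $\mu_{v,j}^2$ be the sum of $|h_w|^2$ over the neighbors of $v$ with $\varepsilon_{j+1}<|h_w|\le\varepsilon_j$. It vanishes for $v\notin\cA$, and $\sum_j\mu_{v,j}^2\lesssim1$. By Cauchy--Schwarz and averaging, some $j$ satisfies
\begin{equation}\label{eq:med}
\textstyle\sum_v|\Delta_v|\,\mu_{v,j}\lesssim\eta N .
\end{equation}
Fix this $j$, and write $k=k_{\varepsilon_j}$ and $L=L_j$. Call $v$ \emph{heavy} if $|h_v|>\varepsilon_j$, \emph{light} if $|h_v|\le\varepsilon_{j+1}$, and \emph{medium} otherwise.

Let $\cC$ consist of the heavy vertices $v$ and their neighbors $w$ with $|Y_{vw}|>\eta/k$. Each heavy vertex has at most $k^2/\eta^2$ such neighbors. By Lemma~\ref{lem:graph}(b), every ball of radius $L+3$ contains at most $L$ vertices of $\cC$. In particular, the components of $\cC$ have at most $L$ vertices.

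\emph{Step 2: the complement of $\cC$.} We claim that
\begin{gather}
\nF\Delta^2\lesssim N,\qquad\textstyle\sum_{v\notin\cC}|\Delta_v|^2\lesssim\eta^2N,\label{eq:out1}\\
\sum_{w\notin\cC}|\Delta_w|\Big(|x_w|+\sum_{v\in\cC}|Y_{vw}||x_v|\Big)\lesssim\eta N .\label{eq:out2}
\end{gather}
In \eqref{eq:out1}, typical vertices contribute $o(N)$ by Lemma~\ref{lem:tail}(a). For the others, use $D(\cA)\lesssim N$ and \eqref{eq:size}, which gives $|\Delta_v|\lesssim1$ everywhere and $|\Delta_v|\lesssim\eta^2$ outside $\cC$.

The first part of \eqref{eq:out2} is $O(MD/\sqrt d+\eta^4D(\cA))$, which is $O(\eta N)$ by Lemma~\ref{lem:tail}(b). In the second part only $w\in\cA$ matters. The heavy, medium and light neighbors of $w$ in $\cC$ contribute $O(\eta)$, $O(\mu_{w,j})$ and $O(L\varepsilon_{j+1})=O(\eta)$ to the inner sum. So \eqref{eq:med} proves the claim.

By \eqref{eq:edge}, symmetry and \eqref{eq:out1},
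\[
\sum_{v,w\notin\cC}\!Y_{vw}f_v\cdot f_w=-2\sum_{v\notin\cC}\Delta_v\cdot\sum_{w\notin\cC}Y_{vw}x_w+O(\eta N).
\]
By \eqref{eq:eig}, the inner sum equals $K_va_v-(Y\Delta)_v-\sum_{w\in\cC}Y_{vw}x_w$. Hence \eqref{eq:out1}, \eqref{eq:out2} and $\|Y\|\le1$ give
\begin{equation}\label{eq:outout}
\textstyle\sum_{v,w\notin\cC}Y_{vw}f_v\cdot f_w=O(\eta N).
\end{equation}

\emph{Step 3: stars.} For $v\in\cC$, take the light neighbors of $v$. Discard each one that is the second vertex of a path of length at most $3$ from $v$ to another vertex of $\cC$. At most $2L$ are discarded, by Lemma~\ref{lem:graph}(b). Call the remaining set $W(v)$. These sets are disjoint from each other and from $\cC$, no edge joins two of them, and $v$ is the only vertex of $\cC$ adjacent to $W(v)$.

Since $W(v)$ contains all but $2L$ typical neighbors of $v$,
\begin{equation}\label{eq:P}
P_v\equiv\Big(\sum_{w\in W(v)}(\Delta_v\cdot x_w)^2\Big)^{1/2}\ge(1-o(1))\gamma_v\delta_v .
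\end{equation}
Let $q_v$ be the unit vector supported on $W(v)$ with entries $q_{vw}=-\Delta_v\cdot x_w/P_v$. If $\Delta_v=0$, define $q_v$ using any nonzero vector in its place. Note that $|q_{vw}|\lesssim|h_w|\le\eta$. Put
\[
\textstyle y_v=\sum_wY_{vw}q_{vw},\qquad\varphi_v=\sum_wq_{vw}f_w .
\]
The first inequality in \eqref{eq:c1} holds because the rows and columns of $Y$ have norm at most $1$.

Summing \eqref{eq:edge} against $q_{vw}$ gives $f_v\cdot\varphi_v=P_v-a_v\cdot\sum_wq_{vw}\Delta_w$. Therefore
\begin{equation}\label{eq:fphi}
\textstyle\sum_{v\in\cC}|f_v\cdot\varphi_v-P_v|\lesssim\eta N .
\end{equation}
Next, sum \eqref{eq:edge} against $Y_{vw}$ over $v\in\cC$ and $w\notin\cC$. The terms $a_v\cdot\Delta_w$ contribute $O(\eta N)$ by \eqref{eq:out1} and \eqref{eq:out2}. Also,
\[
\textstyle-\Delta_v\cdot\sum_{w\notin\cC}Y_{vw}x_w=y_vP_v+O(|\Delta_v|(\mu_{v,j}+\eta)).
\]
With \eqref{eq:med} and \eqref{eq:fphi}, we conclude that
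\begin{equation}\label{eq:inout}
\sum_{v\in\cC,\ w\notin\cC}Y_{vw}f_v\cdot f_w=\sum_{v\in\cC}y_vf_v\cdot\varphi_v+O(\eta N).
\end{equation}

\emph{Step 4: localization.} The coordinate vectors of $\cC$ and the vectors $q_v$ form an orthonormal system. Project the columns of $f$ onto its span, and call the result $\hat f$. By the separation of the sets $W(v)$,
\[
\langle\hat f,Y\hat f\rangle=\sum_{v,w\in\cC}Y_{vw}f_v\cdot f_w+2\sum_{v\in\cC}y_vf_v\cdot\varphi_v .
\]
By \eqref{eq:outout}, \eqref{eq:inout} and \eqref{eq:eig}, this equals $\langle f,Yf\rangle+O(\eta N)=\nF f^2+O(\eta N)$. Since $\|Y\|\le1$,
\[
\nF{f-\hat f}^2=\nF f^2-\nF{\hat f}^2\lesssim\eta N .
\]
Using \eqref{eq:eig} again, $\nF{Y\hat f-\hat f}^2\lesssim\eta N$. Taking components along the $q_v$,
\begin{equation}\label{eq:star}
\textstyle\sum_{v\in\cC}|y_vf_v-\varphi_v|^2\lesssim\eta N .
\end{equation}
As $\nF{\hat f}^2=\sum_\cC(m_v+|\varphi_v|^2)$, the second bound in \eqref{eq:c3} follows. From \eqref{eq:fphi}, \eqref{eq:star} and Cauchy--Schwarz, $\sum_\cC|P_v-y_vm_v|\lesssim\sqrt\eta N$. With \eqref{eq:P}, this proves the second inequality in \eqref{eq:c1}, with errors as in \eqref{eq:c3}.

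Finally, apply \eqref{eq:vert} to $v\in\cC$. The matrix $I-\alpha\Sigma$ commutes with $\Sigma$ and has norm $\beta$, so
\[
|\Delta_v\cdot K_vx_v|\le\beta|h_v|\delta_v+o(|\Delta_v|).
\]
In $x_v\cdot(Y\Delta)_v$, the neighbors in $\cC$ contribute at most $|h_v|\nu_v$. The other neighbors contribute $O(\eta N)$ in total, by \eqref{eq:out2}. This proves \eqref{eq:c2}.
\end{proof}

\subsection{No Cluster Can Sustain an Error}

For an isolated vertex of $\cC$, inequalities \eqref{eq:c1} and \eqref{eq:c2} force $\delta_v$ to be small once $\beta\theta_v<1$. Adjacent vertices could still sustain each other's errors. The next lemma rules this out under the same condition on $c$. Its hypothesis on $\beta$ always holds, since $\sigma_r\le2^{-1/2}$ when $r\ge2$.

\begin{lemma}\label{lem:scalar}
Let $\psi(\tau)=\sqrt{2(1-\tau)(2-\tau)}$ for $0\le\tau\le1$.
\begin{enumerate}
\item[(a)] If $y,z\ge0$ and $y^2+z^2\le1$, then $1-\tau y\ge\psi(\tau)yz$.
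\item[(b)] Let $1-2^{-1/2}\le\beta\le1$ and $\Theta_1,\Theta_2\ge0$. If $J(\Theta_1)+J(\Theta_2)<J(1/\beta)$, then $\beta\Theta_i<1$ and
\[
\Theta_1\Theta_2<\psi(\beta\Theta_1)\psi(\beta\Theta_2).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We may assume $y^2+z^2=1$. Then $y\le y^2+z^2/2$, so $1-\tau y\ge(1-\tau)y^2+(1-\tau/2)z^2\ge\psi(\tau)yz$.

(b) Put $\tau_i=\beta\Theta_i$, $u_i=1-J(\Theta_i)$ and $u=\beta/\sqrt{1+\beta^2}$. Then $u\ge1/4$, and the hypothesis reads $u_1+u_2>1+u$. In particular, $u_i>u$ and $\tau_i<1$. Assume $u_1\le u_2$. Direct computation gives
\[
\frac{\Theta_i^2}{1-\tau_i^2}=\frac{(1-u^2)(1-u_i^2)}{u_i^2-u^2}.
\]
We have $1-u_1<u_2-u$ and $1-u_2<u_1-u$. Also $u_1u_2\ge u_1+u_2-1>u$, so
\begin{multline*}
(u_1+u)(u_2+u)-u(1+u_1)(1+u_2)\\=(1-u)(u_1u_2-u)>0 .
\end{multline*}
It follows that
\begin{equation}\label{eq:s1}
\frac{\Theta_1^2\Theta_2^2}{(1-\tau_1^2)(1-\tau_2^2)}\le\frac{(1-u^2)^2}{u}.
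\end{equation}
Next, use the monotonicity of $t^2/(t+u)$ and the bound $u_2>(1+u)/2\ge1-2u$:
\[
\frac{\tau_2^2}{1-\tau_1^2}=\frac{u^2u_1^2(1-u_2^2)}{u_2^2(u_1^2-u^2)}\le\frac{u^2(1+u_2)}{u_2+u}\le2u^2 .
\]
By Cauchy--Schwarz, $\tau_1+\tau_2\le\sqrt{1+2u^2}\le1+u^2$. Hence
\begin{align*}
\frac{\psi(\tau_1)^2\psi(\tau_2)^2}{(1-\tau_1^2)(1-\tau_2^2)}
&=4\,\frac{4-2(\tau_1+\tau_2)+\tau_1\tau_2}{1+\tau_1+\tau_2+\tau_1\tau_2}\\
&\ge\frac{8(1-u^2)}{2+u^2}.
\end{align*}
This exceeds the right side of \eqref{eq:s1}, because $8u\ge2>(1-u^2)(2+u^2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}(ii)]
Fix $\iota$ with $1/c<\iota<J(1/\beta)$, and apply Lemma~\ref{lem:core}. Consider a component of $\cC$, with row set $\cC_1$ and column set $\cC_2$. Put
\[
\Theta_i^2=\sum_{v\in\cC_i}\theta_v^2,\quad R_i^2=\sum_{v\in\cC_i}\delta_v^2,\quad E=\sum_{v\in\cC_1\cup\cC_2}E_v .
\]
The map $t\mapsto J(\sqrt t)$ is concave and vanishes at $0$, so it is subadditive. Lemma~\ref{lem:graph}(d) therefore gives $J(\Theta_1)+J(\Theta_2)\le\iota$. This inequality defines a compact set that does not depend on $\eta$. Put $\chi_i=\Theta_i/\psi(\beta\Theta_i)$. By Lemma~\ref{lem:scalar}(b), on that set the $\chi_i$ are bounded, while $\beta\Theta_i$ and $\chi_1\chi_2$ are bounded away from $1$.

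Since $\gamma_v^2\ge\gamma$, inequalities \eqref{eq:c1} and \eqref{eq:c2} give
\[
(1-|y_v|\beta\theta_v)\,\delta_v\le|y_v|\theta_v\nu_v+CE_v .
\]
For $v\in\cC_1$, Cauchy--Schwarz gives $\nu_v\le\sqrt{1-y_v^2}\,R_2$. By Lemma~\ref{lem:scalar}(a) with $\tau=\beta\Theta_1$,
\[
\delta_v\le\theta_vR_2/\psi(\beta\Theta_1)+CE_v .
\]
Thus $R_1\le\chi_1R_2+CE$, and likewise $R_2\le\chi_2R_1+CE$. It follows that $R_1+R_2\lesssim E$.

On the component, $\sum_v|h_v|^2=\sum_v\gamma_v^2\theta_v^2\lesssim1$. Also $\sum_v\nu_v^2\lesssim R_1^2+R_2^2$, because $\|\SO Y\|\le2$. So \eqref{eq:c2} bounds the sum of $m_v$ over the component by $CE$. Adding over components and using \eqref{eq:c3},
\[
\textstyle\sum_vm_v\le C\sqrt\eta\,N,
\]
with $C$ independent of $\eta$. Choose $\eta$ so that $C\sqrt\eta\le1/2$. Then $N\le2\zeta$.

By \eqref{eq:edge} and Lemma~\ref{lem:tail}(b), $\nF H\lesssim pN+\sqrt p\,D=o(\zeta)$. The definition of $\zeta$ now gives \eqref{eq:eb}.

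Finally, $\cX$ is compact by Lemma~\ref{lem:bdd}. So \eqref{eq:pro} has a global minimizer, and every global minimizer is a critical point of norm at most $B_0$. Applying \eqref{eq:eb} with $B\ge B_0$ shows that it equals $O$.
\end{proof}

\section{Extensions}\label{sec:ext}

We now compare $g_\alpha$ with convex regularization, and turn Theorem~\ref{thm} into guarantees for DCA and PG.

\subsection{Convex Spectral Regularizers}

\begin{proposition}
Let $c<2+\sqrt2$. Whp the following holds for every convex $g:\R^{n\times n}\to\R$ that depends only on the singular values. If $O$ is not an unconstrained minimizer of $g$, then $O$ does not minimize $g$ subject to $\SO{X-O}=0$.
\end{proposition}

\begin{proof}
Otherwise some nonzero $Y\in\partial g(O)$ is supported on $\Omega$. For orthogonal $P,Q$, the subgradient inequality and $g(POQ)=g(O)$ give $\langle Y,POQ\rangle\le\langle Y,O\rangle$. Thus equality holds in von Neumann's trace inequality, and $Y$ and $O$ have a simultaneous ordered SVD \cite{Lewis}. In particular, $YVe=\|Y\|Ue$ for some unit vector $e$. As in the proof of Theorem~\ref{thm}(i), this contradicts Lemma~\ref{lem:fail} with $b=1$, since $1/J(1)=2+\sqrt2$.
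\end{proof}

The function $g$ may be chosen with knowledge of $O$ and $\Omega$. Since $c_*<2+\sqrt2$ whenever $\alpha>0$, the nonconvex regularizer is strictly better for every spectrum.

\subsection{Finite Termination of DCA}

\begin{proposition}
If $c>c_*$, then whp the iterates \eqref{eq:dca} satisfy $X_t=O$ for all $t\ge n^{10}$.
\end{proposition}

\begin{proof}
We have $\|X_1\|_*\le\|O\|_*$, and Lemma~\ref{lem:bdd} gives $\nF{X_1}\ge1-o(1)$. Hence $g_\alpha(X_1)\le g_\alpha(O)+o(1)$ and $X_1\in\cX$. If $X_t\in\cX$, it has rank at least $2$. Then $\|Z_t\|<1$, so \eqref{eq:dca} has a solution. Comparing its value with that of $X_t$,
\[
g_\alpha(X_t)-g_\alpha(X_{t+1})\ge\tfrac\alpha2\nF{X_{t+1}}\nF{Z_{t+1}-Z_t}^2 .
\]
So all iterates stay in $\cX$.

The optimality condition of \eqref{eq:dca} provides $Y\in\partial g_\alpha(X_{t+1})$ with $\nF{Y-\SO Y}\le\alpha\nF{Z_{t+1}-Z_t}$. If $X_{t+1}\ne O$, Theorem~\ref{thm} forces this quantity to exceed $n^{-5}$, and $g_\alpha$ decreases by at least $n^{-10}/4$. The total decrease is $o(1)$, so $O$ is reached in time. The iterates stay there because $O$ is the unique global minimizer.
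\end{proof}

\subsection{Convergence of the Proximal Gradient Algorithm}

Algorithm~\ref{alg} combines \eqref{eq:pg} with the usual continuation in $\lambda$. It does not use the rank.

\begin{algorithm}[ht]
\caption{PG with continuation for problem \eqref{eq:pro}.}
\label{alg}
\begin{algorithmic}[1]
\STATE $\lambda=n^{-6}$; from $X=0$, take $n^7$ steps \eqref{eq:pg} with $g_0$ in place of $g_\alpha$;
\FOR{$k=0,1,2,\dots$}
\STATE repeat \eqref{eq:pg} until a step has $\nF{X^+-X}\le\lambda n^{-5}/2$;
\STATE $X^{(k)}=X^+$; $X=X^+$; $\lambda=\lambda/2$;
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{proposition}
If $c>c_*$, then whp every stage of Algorithm~\ref{alg} takes $O(n^{16})$ steps, and $\nF{X^{(k)}-O}\le2^{-k}$ for all $k$.
\end{proposition}

\begin{proof}
For $\lambda\le n^{-6}$, let $\mathcal L_\lambda$ be the set on which $F_\lambda\le\lambda[g_\alpha(O)+(1-\sigma_1)/2]$. Since $g_\alpha\ge0$, it lies in $\cX$. By \eqref{eq:desc}, the PG steps never leave it.

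In the convex phase, the standard estimate \cite{BT} shows that after $T$ steps from zero the objective exceeds its value at $O$ by at most $\nF O^2/T$. With Lemma~\ref{lem:bdd}, this gives $F_\lambda(X)\le\lambda(g_\alpha(O)+o(1))$ after line~1. Thus stage $0$ starts in $\mathcal L_\lambda$, and by \eqref{eq:desc} it takes $O(n^{10}/\lambda)=O(n^{16})$ steps.

At the last step of a stage, optimality in \eqref{eq:pg} gives
\[
Y=-\lambda^{-1}\big[\SO{X-O}+2(X^+-X)\big]\in\partial g_\alpha(X^+).
\]
Then $\nF{Y-\SO Y}\le n^{-5}$. Since $\nF Y\le\sqrt n$, also $\nF{\SO{X^+-O}}\le2\sqrt n\lambda\le n^{-5}$. Theorem~\ref{thm} yields
\[
\nF{X^+-O}\le2n^{5/2}\lambda,\quad|g_\alpha(X^+)-g_\alpha(O)|\le4n^3\lambda .
\]
The same bounds hold for a minimizer of $F_\lambda$, which exists because $\mathcal L_\lambda$ is compact. Hence $\min F_\lambda\ge\lambda g_\alpha(O)-4n^3\lambda^2$ for all $\lambda\le n^{-6}$.

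After $\lambda$ is halved, the starting point satisfies $F_\lambda\le\lambda g_\alpha(O)+O(n^3\lambda^2)$. It therefore lies in the new set $\mathcal L_\lambda$. By \eqref{eq:desc}, the next stage takes $O(n^{13})$ steps.
\end{proof}

The same argument shows that, for $\lambda\le n^{-6}$, every nonzero critical point of $F_\lambda$ of norm at most $B$ is within $2n^{5/2}\lambda$ of $O$. This covers such limit points of the accelerated method used in \cite{YKG}.

\section{Conclusion}\label{sec:con}

For random matrices of fixed rank $r\ge2$, we determined how many entries the $\ell_{1\text{-}2}$-regularizer needs for exact completion. The number is strictly smaller than for any convex spectral regularizer. Above it there are no spurious critical points of bounded norm, so DCA and PG both attain the threshold.

The results are asymptotic and noiseless, and the exponents in the iteration bounds have not been optimized. Rectangular matrices and growing rank remain to be studied. So does rank one with $\alpha$ near $1$, where $\beta$ falls outside the range of Lemma~\ref{lem:scalar}.

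\begin{thebibliography}{99}
\bibitem{CR} E. J. Cand\`es and B. Recht, ``Exact matrix completion via convex optimization,'' \emph{Found. Comput. Math.}, 2009.
\bibitem{YLHX} P. Yin, Y. Lou, Q. He, and J. Xin, ``Minimization of $\ell_{1-2}$ for compressed sensing,'' \emph{SIAM J. Sci. Comput.}, 2015.
\bibitem{MLH} T.-H. Ma, Y. Lou, and T.-Z. Huang, ``Truncated $l_{1-2}$ models for sparse recovery and rank minimization,'' \emph{SIAM J. Imaging Sci.}, 2017.
\bibitem{YKG} Q. Yao, J. T. Kwok, and X. Guo, ``Fast learning of nonconvex $\ell_{1\text{-}2}$-regularizer using the proximal gradient algorithm,'' arXiv:1610.09461.
\bibitem{LY} Y. Lou and M. Yan, ``Fast L1-L2 minimization via a proximal operator,'' arXiv:1609.09530.
\bibitem{WYK} Y. Wang, Q. Yao, and J. T. Kwok, ``A scalable, adaptive and sound nonconvex regularizer for low-rank matrix learning,'' arXiv:2008.06542.
\bibitem{HWY} Y. Hu, H. Wang, and X. Yang, ``$\ell_{1\text{-}2}$ regularization for sparse optimization: Consistency and global convergence,'' arXiv:2603.02682.
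\bibitem{OY} Y. Ouyang and K. Yates, ``On the hardness of the $L_1-L_2$ regularization problem,'' arXiv:2411.03216.
\bibitem{H1} E. Hariri, ``Optimal matrix completion,'' arXiv:2611.40571.
\bibitem{Yan} H. Yan, Y. Cao, Y. Tong, Q. Zhang, C. Lu, X. Hu, and B. Zhou, ``Achieving order-optimal matrix completion via nuclear norm minimization,'' arXiv:2612.05894.
\bibitem{DC} L. Ding and Y. Chen, ``Leave-one-out approach for matrix completion: Primal and dual analysis,'' arXiv:1803.07554.
\bibitem{H2} E. Hariri, ``Optimal sampling and nonconvex recovery for matrix completion,'' arXiv:2612.47139.
\bibitem{CLY} J.-F. Cai, X. Lu, and J. You, ``Near-optimal nonconvex matrix completion,'' arXiv:2609.17048.
\bibitem{GLM} R. Ge, J. D. Lee, and T. Ma, ``Matrix completion has no spurious local minimum,'' in \emph{NIPS}, 2016.
\bibitem{LW} P.-L. Loh and M. J. Wainwright, ``Regularized M-estimators with nonconvexity: Statistical and algorithmic theory for local optima,'' \emph{J. Mach. Learn. Res.}, 2015.
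\bibitem{LR} J. Lei and A. Rinaldo, ``Consistency of spectral clustering in stochastic block models,'' \emph{Ann. Statist.}, 2015.
\bibitem{Tu} S. Tu, R. Boczar, M. Simchowitz, M. Soltanolkotabi, and B. Recht, ``Low-rank solutions of linear matrix equations via Procrustes flow,'' arXiv:1507.03566.
\bibitem{ADK} J. Alt, R. Ducatez, and A. Knowles, ``Extremal eigenvalues of critical Erd\H{o}s--R\'enyi graphs,'' \emph{Ann. Probab.}, 2021.
\bibitem{Lewis} A. S. Lewis, ``The convex analysis of unitarily invariant matrix functions,'' \emph{J. Convex Anal.}, 1995.
\bibitem{BT} A. Beck and M. Teboulle, ``A fast iterative shrinkage-thresholding algorithm for linear inverse problems,'' \emph{SIAM J. Imaging Sci.}, 2009.
\end{thebibliography}

\end{document}
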